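# Homophily sets the depth limit of Gaussian equivalence in graph convolution networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precise learning curves for simple graph convolution networks (GCNs) on the contextual stochastic block model have been derived by the replica method. These derivations hold the depth fixed as the graph grows and replace the adjacency matrix by a Gaussian matrix. We prove explicit formulas for the training and test risks on the binary, uncentered, undirected graph with $N$ nodes and average degree $N^\varepsilon\le d\le N^{1-\varepsilon}$. They hold for every polynomial filter of degree at most $N^{1-\varepsilon}$ and every ridge, including zero, provided an explicit denominator stays away from zero. We then determine how deep a network can be before the Gaussian replacement fails. If the homophily parameter satisfies $|\lambda|\le1$, the replacement is valid throughout this range of depths. If $|\lambda|>1$ and $d\le N^{1/2-\varepsilon}$, it is valid for all normalized filters of degree at most $K$ exactly when $|\lambda|^K=o(d)$.

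**Significance.** Theories of learning on graphs often substitute a dense Gaussian matrix for the graph. We show that with weak communities this substitution predicts the risks even of extremely deep networks. With strong communities it can fail after logarithmically many layers. The failure comes from a single eigenvalue, and inserting its true position repairs the prediction.

---

In transductive node classification, a learner sees a graph, all node features and some of the labels. Shi, Pan, Hu and Dokmanić [1] computed the risks of a ridge-trained one-hop GCN for this task on the contextual stochastic block model (CSBM) [2], and found double descent. Their main derivation uses replicas. They also conjectured that, for any fixed polynomial filter, binary and Gaussian adjacency matrices give the same limiting performance. Duranthon and Zdeborová [3, 4] extended the replica analysis to convex losses and several convolutions, again through the Gaussian model. They found that large depth is needed to approach optimal performance.

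In these works the graph becomes infinite before the network becomes deep. Here both grow together. Our first result is a rigorous risk formula whose error is uniform over filters of almost linear degree. The coefficients may be arbitrarily large and may be chosen after seeing the graph. Our second result locates the depth at which Gaussian equivalence breaks down.

### Outline

Section 1 explains why depth is an obstacle. Section 2 gives the model and the risk formula, and Section 3 draws consequences. Section 4 discusses earlier work. Section 5 describes the method, and Section 6 concludes. The appendices contain the proofs.

## 1. Motivation: what a deep filter can see

A fixed filter is a smooth function of the spectrum, so it depends only on coarse spectral statistics. A filter of degree $K$ can do more. It can oscillate $K$ times across the bulk. Its values can span exponentially many scales, so a positive ridge no longer ensures a well-conditioned problem. Finally, when $|\lambda|>1$ the communities create an outlier eigenvalue, and the filter can magnify a displacement of this outlier by $|\lambda|^K$.

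We will see that the first two effects are the same for binary and Gaussian matrices, while the third tells them apart.

## 2. A precise analysis of deep simple GCNs on the CSBM

### Data

Let $y\in\{\pm1\}^N$ be balanced and put $\bar y=y/\sqrt N$. The features are
$$X=\sqrt\mu\,\bar y u^\top+\Xi\in\mathbb R^{N\times F},$$
where $u$ and $\Xi$ have independent $\mathcal N(0,1/F)$ entries. The symmetric matrix $A$ is independent of $X$ and comes from one of the two undirected ensembles of [1].

- **Binary:** the variables $\sqrt d\,A_{ij}$, $i\le j$, are independent Bernoulli with means $(d+\lambda\sqrt d\,y_iy_j)/N$.
- **Gaussian:** $A=\lambda\bar y\bar y^\top+H$, with independent $H_{ij}\sim\mathcal N(0,(1+\mathbf 1_{i=j})/N)$ for $i\le j$.

### Training and risks

The training set $V$ is an independent uniform subset of $M$ nodes. Put $\tau=M/N$ and $\alpha=F/N$. For a nonzero real polynomial $P$, whose degree is the depth, the network outputs $h=P(A)Xw$, where $w$ minimizes
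$$\frac1M\sum_{i\in V}(y_i-h_i)^2+\frac rN\|w\|^2 .$$
For $r=0$ we take the minimizer of least norm. The risks $R_{\rm train}$ and $R_{\rm test}$ are the averages of $(y_i-h_i)^2$ over $V$ and over its complement.

### Order parameters

Let $\sigma$ be the semicircle law on $[-2,2]$. If $|\lambda|>1$, put $\theta=\lambda+1/\lambda$ and let $\theta_N$ be the eigenvalue of $A$ nearest to $\theta$. Define the probability measure
$$\nu(dx)=\frac{\sigma(dx)}{1-\lambda x+\lambda^2}+\mathbf 1_{|\lambda|>1}(1-\lambda^{-2})\,\mathrm{Dirac}_{\theta_N}(dx),$$
and write $\langle\cdot\rangle$ for integration against $\nu$. For $\kappa>0$ set
$$s=\frac{P^2}{P^2+\kappa},\quad q=1-s,\quad f=\frac{\sqrt\kappa\,P}{P^2+\kappa},\qquad \delta=\int s\,d\sigma,\quad v=\int sq\,d\sigma,$$
$$\chi=\frac{\mu\langle f\rangle}{1+\mu\langle s\rangle},\qquad b_1=\langle q-\chi f\rangle,\qquad b_2=\langle(q-\chi f)^2\rangle .$$
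Fix $\kappa$ by the scalar equation
$$\tau r=\kappa\Big(1-\frac\delta\alpha\Big)\frac{\tau-\delta}{1-\delta},\qquad \delta\le\min(\alpha,\tau).\tag{1}$$
The solution is unique: $\delta$ decreases strictly from $1$ to $0$ with $\kappa$, so on the allowed range the right side increases from $0$ to $\infty$. Finally, put
$$\Delta=(\tau-\delta)(1-\delta)(\alpha-\delta+v)+(1-\tau)\,v\,(\alpha-\delta),\qquad R_*=\frac{\tau\,[\,v\,b_1+(\alpha-\delta)\,b_2\,]}{\Delta}.\tag{2}$$

### The risk formula

Throughout, $\lambda\in\mathbb R$, $\mu\ge0$ and $\varepsilon\in(0,1/4)$ are fixed, and
$$\varepsilon\le\tau\le1-\varepsilon,\qquad\varepsilon\le\alpha\le1/\varepsilon,\qquad N^\varepsilon\le d\le N^{1-\varepsilon}.$$

**Theorem 1.** *For every $D>0$ there is $c>0$ such that the following holds for large $N$, in either ensemble, outside a set of matrices $A$ of probability at most $N^{-D}$. For every $P$ of degree at most $N^{1-\varepsilon}$ and every $r\ge0$ with $\Delta\ge\varepsilon$,*
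$$|R_{\rm test}-R_*|+\big|R_{\rm train}-(1-\delta/\tau)^2R_*\big|\le N^{-c}$$
*with probability at least $1-N^{-D}$ over $X$ and $V$.*

The condition on $\Delta$ keeps the problem away from singularities such as the interpolation peak. It holds in two basic cases, after decreasing $\varepsilon$ if necessary.

- *The ridge $r>0$ is fixed and $P$ is **normalized**, meaning $\int P^2d\sigma\le1$.* Then $\delta\le1/\kappa$, so (1) gives $\kappa\asymp1$ and $(\alpha-\delta)(\tau-\delta)\asymp1$, whatever the degree.
- *The ridge is zero, $P$ is fixed and $|\alpha-\tau|\ge\varepsilon$.* Then $\delta=\min(\alpha,\tau)$ and $v\asymp1$.

The range of depths is optimal up to the factor $N^\varepsilon$. At degree $N$ we may take $P$ to be the characteristic polynomial of $A$, and choose $r$ so that $\delta=\min(\alpha,\tau)/2$. Then $\Delta\asymp1$ and both risks equal $1$, contrary to the formula.

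## 3. Phenomenology of generalization at large depth

### Double descent for general filters

At $r=0$, formula (2) becomes
$$R_*=\frac{\tau\,b_1}{(\tau-\alpha)(1-\alpha)}\quad(\alpha<\tau),\qquad R_*=\frac{\tau}{1-\tau}\Big(\frac{b_1}{\alpha-\tau}+\frac{b_2}{v}\Big)\quad(\alpha>\tau).$$

Take $P(x)=x$ and replace $\theta_N$ by its limit $\theta$. If $m$ is the Stieltjes transform of $\sigma$, that of $\nu$ is $m/(1+\lambda m)$. Evaluating both at $i\sqrt\kappa$ gives
$$\kappa=\frac{(1-\delta)^2}{\delta},\quad v=\frac{\delta(1-\delta)}{1+\delta},\quad b_1=(1-\delta)B(\delta),\quad B(\delta)=\frac{1+\mu\delta}{1+\mu\delta+\lambda^2(1+\mu)\delta},$$
and $b_2=b_1+v\,\partial_\delta b_1$ (see Appendix D). Hence
$$R_*=\frac{\tau B(\alpha)}{\tau-\alpha}\quad(\alpha<\tau),\qquad R_*=\Big(\frac\tau{\alpha-\tau}+\frac1{1-\tau}\Big)B(\tau)+\tau B'(\tau)\quad(\alpha>\tau).$$
The first expression is the ridgeless formula of [1], whose $\gamma$ is $1/\alpha$. The second describes the other side of the peak.

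### Many convolutions with self-loops

Let $P=(x+c)^K$ and $r=x_0^{2K}$, with $c$ and $x_0>0$ fixed, $K\to\infty$ and $K\le N^{1-\varepsilon}$. Put $I=\{|x+c|<x_0\}$ and $\delta_0=1-\sigma(I)$. Suppose that $\alpha$ and $\tau$ have limits larger than $\delta_0$, and that $\theta\notin\partial I$ if $|\lambda|>1$. By (1), $\kappa\asymp r$. Thus $q\to\mathbf 1_I$ and $f\to0$, and
$$R_{\rm test}-\frac{\tau\,\nu(I)}{(\tau-\delta_0)(1-\delta_0)}\to0\quad\text{in probability.}$$
The network acts as a sharp spectral cutoff positioned by the self-loop $c$, and the feature signal $\mu$ drops out. For $c=0$ and $2<x_0<|\theta|$, the risk tends to $\lambda^{-2}$ even at polynomial depth.

### When Gaussian equivalence fails

Let $R^{\rm b}$ and $R^{\rm g}$ be the test risks in the binary and Gaussian ensembles, for the same deterministic $P=P_N$ and $r=r_N$.

**Theorem 2.**

*(a) If $|\lambda|\le1$, then $R^{\rm b}-R^{\rm g}\to0$ in probability whenever $\deg P\le N^{1-\varepsilon}$ and $\Delta\ge\varepsilon$.*

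*(b) Let $|\lambda|>1$ and $d\le N^{1/2-\varepsilon}$, and fix $r>0$. Then $R^{\rm b}-R^{\rm g}\to0$ in probability for every sequence of normalized filters of degree at most $K_N$ if and only if*
$$|\lambda|^{K_N}/d\to0 .$$

*Both statements also hold for the training risk.*

Above the Kesten–Stigum threshold $|\lambda|=1$, the critical depth is therefore $\log d/\log|\lambda|+O(1)$. Theorem 1 remains valid beyond it because it uses $\theta_N$ in place of $\theta$.

For fixed $P$ and $r>0$, the bound $\|w\|^2\le N/r$ shows that the risks have polynomially bounded second moments. Theorem 1 with large $D$ then applies to their expectations. Since $\theta_N\to\theta$, the two undirected risk identities conjectured in [1] follow for all $\lambda$ in our range of $d$.

## 4. Discussion

### Related work on GCNs

The closest results are [1, 3, 4]. In [1], the replica calculation is complemented by a random matrix computation of the training risk for shallow filters on the Gaussian model. In [4], an infinite-depth limit is taken after $N\to\infty$. Ayday et al. [5] give exact errors for linear networks in a fixed design where features and targets are expressed in the graph eigenbasis. Wang et al. [6] bound the classification error after many convolutions. Baranwal [7] finds a Kesten–Stigum dichotomy for a different question, the value of depth in message passing at bounded degree. We know of no earlier exact risk formula for the present model that is uniform in the depth.

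### Origins of the tools

Gaussian features [8] and subsampling [9] are each known to act as an added ridge. Equation (1) has the form that free probability predicts for their composition [10], and the ratio of the two risks is the generalized cross-validation factor [11]. Our task is to justify these relations for the binary graph with no bound on the filter.

The entrywise local law in Appendix A follows the standard argument of [12]. See [13] for block models and [14] for an isotropic law for sparse matrices. Our two martingale arguments are discrete versions of the method of random characteristics [15], and trading a rank-one update against a spectral shift recalls [16]. The linearization in Appendix B is as in [17], and the outlier equation is as in [18]. The random submatrix estimate in Appendix D follows [19].

## 5. Generalization in deep GCNs via random matrix theory

Given $A$, the columns of $\Phi=P(A)X$ are independent $\mathcal N(0,\Sigma/F)$ vectors, where
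$$\Sigma=P(A)(I+\mu\bar y\bar y^\top)P(A).$$
The network performs kernel ridge regression with kernel $\hat\Sigma=\Phi\Phi^\top$ and ridge $\rho=\tau r$. We remove the randomness of the graph, the features and the training set in turn. No step uses an upper bound on $\|\Sigma\|$.

An event is *overwhelming* if it has probability at least $1-N^{-D}$ for every $D$ and large $N$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if $|Y|\le N^\iota Z$ is overwhelming for every $\iota>0$. The constants $c,C$ never depend on $P$ or $r$. Matrices indexed by a set $U$ of nodes are padded with zeros, and $Q\approx_\omega(g,b)$ means
$$\max_{i,j\in U}|Q_{ij}-g\mathbf 1_{i=j}|\le\omega,\qquad\|Q\bar y\|_\infty\le\omega,\qquad|\bar y^\top Q\bar y-b|\le\omega .$$

### The graph

**Lemma 1.** *There is $a\in(0,1/4]$ for which the following event is overwhelming. For every union $I$ of at most $2N^{1-\varepsilon}$ intervals,*
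$$\mathbf 1_I(A)\approx_{N^{-a}}(\sigma(I),\nu(I)).$$
*Moreover, $|\theta_N-\theta|\le N^{-a}$ if $|\lambda|>1$.*

### The features

**Lemma 2.** *Let $\Sigma\succeq0$ be deterministic, $Q=\kappa(\Sigma+\kappa)^{-1}$ and $\omega=N^{-a}$ with $0<a\le1/4$. Suppose that*
$$Q\approx_\omega(1-\delta,b),\qquad |N^{-1}\operatorname{tr}Q(I-Q)-v|\le\omega,\qquad 0\le\delta<\alpha,\qquad\alpha-\delta+v\ge\varepsilon/2 .$$
*Put $\hat\kappa=\kappa(1-\delta/\alpha)$. Then $\hat\kappa(\hat\Sigma+\hat\kappa)^{-1}\approx_{O_\prec(\omega)}(1-\delta,b)$.*

### The training set

Let $U_N\supset U_{N-1}\supset\cdots$, with $|U_n|=n$, arise from the full node set by uniform random deletions.

**Lemma 3.** *Given $a\in(0,1/4]$ and $c_0,D>0$, there is $a'\in(0,a/10]$ with the following property. Suppose that $\Sigma\succeq0$ and $(\Sigma+I)^{-1}\approx_{N^{-a}}(1-\delta,b)$, with $0\le\delta\le1-c_0$. For large $N$, with probability at least $1-N^{-D}$, all $n\ge N\max(c_0,\delta+N^{-a'})$ satisfy*
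$$(\Sigma_{U_nU_n}+\rho_n)^{-1}\approx_{N^{-a/4}}(g_n,b),\qquad\rho_n=\frac{n/N-\delta}{1-\delta},\quad g_n=\frac{(1-\delta)N}{n}.$$

Lemmas 2 and 3 supply the two factors in (1). The next lemma lets us reach zero ridge.

**Lemma 4.** *Fix $a,c_0,\iota>0$. Let $\Pi\approx_{N^{-a}}(\delta,b)$ be an orthogonal projection, with $\delta\ge0$. Let $U$ be a uniform set of fixed size at least $(\delta+c_0)N$. With overwhelming probability, $\|z_U\|^2\ge N^{-\iota}\|z\|^2$ for all $z$ in the range of $\Pi$.*

### The outlier

**Lemma 5.** *Let $|\lambda|>1$. In the binary ensemble with $d\le N^{1/2-\varepsilon}$, with overwhelming probability,*
$$\theta_N=\theta+\frac{1+o(1)}{\lambda d}.$$
*In the Gaussian ensemble, $\theta_N-\theta\prec N^{-1/2}$.*

## 6. Conclusion

Up to almost linear depth, the risks of a simple GCN depend on the realization of the graph through at most one eigenvalue. Gaussian equivalence holds when that eigenvalue is absent, or when the filter cannot resolve its displacement. Our results concern squared risks on undirected graphs of polynomial degree. The conjecture in [1] also covers accuracy, directed graphs and all degrees $1\ll d\ll N$, and we do not prove those parts.

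## Appendix A. The graph: proof of Lemma 1

Write $A=H+W\Theta W^\top$, where $W=(\bar y,\bar 1)$, $\bar1=(1,\dots,1)^\top/\sqrt N$ and $\Theta=\operatorname{diag}(\lambda,\beta)$. Here $\beta=\sqrt d$ in the binary case and $\beta=0$ in the Gaussian case. The entries of $H$ are centered, and
$$\mathbb EH_{ij}^2=\frac{1+O(N^{-\varepsilon/2})}N\quad(i\ne j),\qquad\mathbb E|H_{ij}|^k\le C_kN^{-1-(k-2)\varepsilon/2}\quad(k\ge2).$$
In this appendix and Appendix E, $h$ denotes row $i$ of $H$ without its diagonal entry. For $x$ and $B$ independent of $h$, Rosenthal's inequality and decoupling give
$$h\cdot x\prec N^{-\varepsilon/2}\|x\|_\infty+\frac{\|x\|}{\sqrt N},\qquad h^\top Bh-\frac{\operatorname{tr}B}N\prec N^{-\varepsilon/2}\max_{k,l}|B_{kl}|+\frac{\|B\|_{\rm F}}N.\tag{3}$$
Let $G=(H-z)^{-1}$, and let $G^{(i)}$ be the resolvent with node $i$ removed. For real $x$,
$$\begin{gathered}G^{(i)}=G-\frac{Ge_ie_i^\top G}{G_{ii}},\qquad \frac1{G_{ii}}=H_{ii}-z-h^\top G^{(i)}h,\\ (Gx)_i=G_{ii}(x_i-h\cdot G^{(i)}x),\qquad\|Gx\|^2=\frac{\operatorname{Im}x^\top Gx}{\operatorname{Im}z}.\end{gathered}\tag{4}$$
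We take $|z|\le C$ and $\operatorname{Im}z\ge\eta:=N^{-1+\varepsilon/2}$. All variables below have polynomially bounded moments, so $\prec$ bounds pass to moments. Bounds at fixed $z$ hold simultaneously in $z$ by a union bound over a polynomially fine grid.

### A.1 Entries

Let $G_n$ be the resolvent of the leading $n\times n$ block of $H$, with $n\ge N/2$. Let $m_n$ be the Stieltjes transform of the semicircle law of variance $n/N$. We claim that
$$\max_{i,j}|(G_n)_{ij}-m_n\mathbf 1_{i=j}|\prec N^{-\varepsilon/8}.\tag{5}$$
By rescaling, we may take $n=N$. Suppose that $\operatorname{Im}z\ge2$, or that the left side is at most $N^{-\varepsilon/16}$. Then $G$ and $G^{(i)}$ have bounded entries. With $\bar g=\operatorname{tr}G/N$, equations (3) and (4) give $G_{ij}\prec N^{-\varepsilon/4}$ for $i\ne j$, and $G_{ii}^{-1}+z+\bar g\prec N^{-\varepsilon/4}$. Hence
$$(\bar g-m)(\bar g-1/m)=1+z\bar g+\bar g^2\prec N^{-\varepsilon/4}.$$
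For $\operatorname{Im}z\ge2$, the nearby root is $m$. Now lower $\operatorname{Im}z$ in steps of $N^{-3}$. The distance $|z^2-4|^{1/2}$ between the roots decreases, so by continuity $\bar g$ cannot switch roots until they are $O_\prec(N^{-\varepsilon/8})$ apart. This proves (5) at each step and restores the hypothesis for the next.

### A.2 Quadratic forms on coarse scales

Call a deterministic real vector $x$ *spread* if $\|x\|_\infty\le2/\sqrt N$. By (3)–(5),
$$\|G_nx\|_\infty\prec N^{-1/2}(1+\|G_nx\|)+N^{-\varepsilon/4}\|G_nx\|_\infty,$$
and therefore
$$\|G_nx\|_\infty\prec N^{-1/2}(1+\|G_nx\|).\tag{6}$$
If $\|G_n\|,\|G_n^{(i)}\|\prec\Gamma$ for a deterministic $\Gamma\ge1$, then
$$x^\top G_nx-\mathbb E\,x^\top G_nx\prec N^{-1/2}\Gamma^2,\qquad\mathbb E\,x^\top G_nx-m_n\|x\|^2\prec N^{-\varepsilon/8}\Gamma.\tag{7}$$
For the first bound, expose the nodes in order and use Burkholder's inequality: removing node $i$ changes the form by $(G_nx)_i^2/(G_n)_{ii}\prec\Gamma^2/N$. For the second, multiply the third identity in (4) by $x_i$ and sum. Since $h\cdot G_n^{(i)}x$ is centered, its coefficient $(G_n)_{ii}$ may be replaced by $(G_n)_{ii}-m_n$. Its $L^2$ norm is $O_\prec(\Gamma/\sqrt N)$, so (5) applies.

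### A.3 Adding nodes one at a time

Put $t=N^{-\varepsilon/20}$ and $n_0=N-\lceil tN\rceil$. Fix $z=E+i\eta$ with $|E|\le2-t^{1/8}$, so that $m=m(z)$ satisfies $\operatorname{Im}m\ge ct^{1/16}$. Let $x$ be spread and supported on the first $n_0$ nodes. For $n_0\le n\le N$ set
$$z_n=z+\frac{N-n}Nm,\qquad\eta_n=\operatorname{Im}z_n,\qquad Y_n=x^\top G_n(z_n)x .$$
The Hölder-$\frac12$ continuity of $m$ gives $m_n(z_n)=m+O(\sqrt t)$. By (7) with $\Gamma=t^{-17/16}$, we have $Y_{n_0}-m\|x\|^2\prec\sqrt t$.

Stop when $|Y_n|>5$. Before that time, $u=G_n(z_{n+1})x$ satisfies $\|u\|^2\le C/\eta_n$. If $h$ is the new row, block inversion and the resolvent identity give
$$Y_{n+1}-Y_n=G_{n+1}(z_{n+1})_{n+1,n+1}\,(h\cdot u)^2-\frac mNu^\top u+O\big((N\eta_n)^{-2}\big).$$
By (3) and (6), $(h\cdot u)^2\prec(N\eta_n)^{-1}$. With (5), this yields
$$Y_{n+1}-Y_n=m\big[(h\cdot u)^2-\mathbb E_h(h\cdot u)^2\big]+O_\prec\Big(\frac{\sqrt t}{N\eta_n}\Big).$$
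We have $\sum_n(N\eta_n)^{-1}\prec t^{-1/16}$ and $\sum_n(N\eta_n)^{-2}\prec N^{-\varepsilon/2}t^{-1/16}$. By Burkholder's inequality, the stopped process moves by $O_\prec(t^{1/3})$. So, with overwhelming probability, it does not stop, and
$$x^\top G(z)x-m\|x\|^2\prec t^{1/3}.$$

A general spread $x$ differs from its restriction $x'$ to the first $n_0$ nodes by $O(\sqrt t)$ in norm. Thus $x^\top Gx-x'^\top Gx'$ is the Stieltjes transform of a signed measure of total variation $O(\sqrt t)$. The integral of its modulus over $E\in[-2,2]$ is $O(\sqrt t\log N)$. By Markov's inequality and polarization, outside a random set of energies of length $O_\prec(t^{1/8})$,
$$W^\top GW=mI_2+O_\prec(t^{1/4}).\tag{8}$$
At the same energies, (4) and (6) show that the entries of $GW$ are $O_\prec(N^{-\varepsilon/4})$.

### A.4 From resolvents to projections

Let $\phi$ be a unit vector proportional to one of $\bar y$, $e_i$, $e_i\pm e_j$, $\bar y\pm e_i$. Put $p=(\phi\cdot\bar y)^2$ and $\nu_\phi=(1-p)\sigma+p\nu$. Woodbury's identity reads
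$$(A-z)^{-1}=G-GW(I+\Theta W^\top GW)^{-1}\Theta W^\top G .$$
Since $\|(I+m\Theta)^{-1}\Theta\|\le1/\operatorname{Im}m$, at the energies where (8) holds we get
$$\phi^\top(A-z)^{-1}\phi=(1-p)m+\frac{pm}{1+\lambda m}+O_\prec(t^{1/8}).\tag{9}$$
The imaginary part of the main term is $\pi$ times the density of $\nu_\phi$ at $E$, up to $O(N^{-c})$.

If $|\lambda|>1$, take a small fixed disc centered at $\theta$. We use the following result of [20]: a symmetric matrix with independent centered entries bounded by $N^{-c}$, variances $O(1/N)$ and row variance sums at most $1$ has norm at most $2+o(1)$ with overwhelming probability. The same bound is classical for Gaussian $H$.

Thus $G$ and $G^{(i)}$ are bounded and Lipschitz on the disc. By (5)–(7), estimate (8) holds on the disc and (9) holds on its boundary. By interlacing, the disc contains at most one eigenvalue of $A$; in the binary case the other possible outlier exceeds $\sqrt d-C$. Integrating (9) around the boundary shows that there is exactly one, and that it carries $\phi$-mass $p(1-\lambda^{-2})+O(N^{-c})$. The equation $\det(I+\Theta W^\top GW)=0$ gives
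$$1+\lambda\,\bar y^\top G(\theta_N)\bar y=O\big(|\bar1^\top G(\theta_N)\bar y|^2\big).\tag{10}$$
Since $m(\theta)=-1/\lambda$ and $m'(\theta)\ne0$, it follows that $\theta_N-\theta=O(N^{-c})$.

Now let $I$ be a union of at most $3N^{1-\varepsilon}$ intervals. Let $I'$ consist of the points of $I\cap[-2,2]$ at distance at least $N^{-1+3\varepsilon/4}$ from the complement of that set. This removes length $O(N^{-\varepsilon/4})$. The tail of the Poisson kernel gives
$$\phi^\top\mathbf 1_{I\cap[-2,2]}(A)\phi\ge\frac1\pi\int_{I'}\operatorname{Im}\phi^\top(A-E-i\eta)^{-1}\phi\,dE-N^{-\varepsilon/4}.$$
Discard the exceptional energies and use (9). Every $S\subset[-2,2]$ satisfies $\nu_\phi(S)\le C|S|^{1/2}$. After adding the outlier if it lies in $I$, we obtain
$$\phi^\top\mathbf 1_I(A)\phi\ge\nu_\phi(I)-N^{-c}.$$
The same bound for the complement of $I$ gives the reverse inequality. Polarization finishes the proof. ∎

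## Appendix B. The features: proof of Lemma 2

Rescale so that $\kappa=1$, and work in an eigenbasis of $\Sigma$. Put $S=I-Q=\operatorname{diag}(s_l)$ and $Y=S^{1/2}Z$, where $Z$ has independent $\mathcal N(0,1/F)$ entries and $\Phi=\Sigma^{1/2}Z$. Define
$$\mathcal G=\begin{pmatrix}Q&Y\\Y^\top&-\hat\kappa I\end{pmatrix}^{-1},$$
with diagonal blocks $\mathcal G_+$ and $\mathcal G_-$. Then $\hat\kappa(\hat\Sigma+\hat\kappa)^{-1}=Q^{1/2}\mathcal G_+Q^{1/2}$.

**A norm bound.** The singular values of an $n\times n'$ standard Gaussian matrix, $n\le n'$, lie within $\sqrt n+t$ of $\sqrt{n'}$ with probability at least $1-2e^{-t^2/2}$ [21]. We deduce that, with overwhelming probability,
$$Q+YY^\top\succeq c,\qquad\hat\kappa+Y^\top Y\succeq c.\tag{11}$$

Let $\vartheta>0$ be a small constant. Since $\operatorname{tr}S^2\le(\alpha-\varepsilon/2+o(1))N$, at most $F-\varepsilon N/4$ of the $s_l$ exceed $1-\vartheta$. Split $x=x_++x_-$ into these coordinates and the rest. Then $x^\top Qx\ge\vartheta\|x_-\|^2$ and $\|Y^\top x\|\ge c\|x_+\|-C\|x_-\|$, which gives the first bound.

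The second is immediate if $\alpha-\delta\ge\varepsilon/8$. Otherwise $\delta+v\ge\alpha+\varepsilon/4$. Then at least $\operatorname{tr}(2S-S^2)-2\vartheta N\ge F+\varepsilon N/8$ of the $s_l$ exceed $\vartheta$, and $Y^\top Y\succeq c$.

Suppose that $\mathcal G^{-1}$ maps a unit vector $(x,x')$ to a vector of norm $e\le1$. Pairing with $(x,-x')$ gives $x^\top Qx+\hat\kappa\|x'\|^2\le e$. The two block equations then give $\|Y^\top x\|,\|Yx'\|\le2\sqrt e$. By (11), $e\ge c/9$. Hence $\|\mathcal G\|\le C$. The same argument applies with any one index removed.

**Entries.** Put $g=-\operatorname{tr}\mathcal G_-/F>0$. Removing an index changes $\mathcal G$ by a bounded rank-one matrix. Schur's formula and Gaussian concentration therefore give $(\mathcal G_+)_{lk}\prec N^{-1/2}$ for $l\ne k$, and
$$\frac1{(\mathcal G_+)_{ll}}=1-s_l+s_lg+O_\prec(N^{-1/2}),\qquad\frac{-1}{(\mathcal G_-)_{jj}}=\hat\kappa+\frac{\operatorname{tr}S\mathcal G_+}F+O_\prec(N^{-1/2}).$$
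It follows that $g\asymp1$ and
$$\psi(g):=\hat\kappa g+\frac1F\sum_l\frac{s_lg}{1-s_l+s_lg}=1+O_\prec(N^{-1/2}).$$
Now $\psi(1)=1+O(\omega)$, and $\psi'\ge c(\alpha-\delta+v-\omega)$ on bounded subsets of $(0,\infty)$. Thus $g-1\prec\omega$, and so $(\mathcal G_+)_{ll}-1\prec\omega$.

Finally, the law of $\mathcal G_+$ is invariant under conjugation by diagonal sign matrices. For deterministic unit vectors $x,x'$, the moment inequality for Rademacher chaos bounds the off-diagonal part of $x^\top\mathcal G_+x'$ by $O_\prec(N^{-1/2})$. Hence $x^\top(\mathcal G_+-I)x'\prec\omega$. ∎

## Appendix C. The training set

### C.1 Proof of Lemma 3

We give each node its own ridge $\varrho_l$, initially $1$, and adjust it to cancel the mean effect of a deletion. At stage $n$ let
$$R=(\Sigma_{U_nU_n}+\operatorname{diag}\varrho)^{-1}.$$
To reach stage $n-1$, decrease every $\varrho_l$ by $1/(nR_{ll})$ and delete a uniform node $i$.

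Put $x_0=\bar y$ and $x_j=e_j$. For $j,k\in U_n\cup\{0\}$, let $Z_{jk}$ be $x_j^\top Rx_k$ minus its target. The target is $g_n$ for $j=k\ne0$, is $b$ for $j=k=0$, and is zero otherwise. Stop when $\max|Z_{jk}|>N^{-a/2}$.

Since $\rho_n-\rho_{n-1}=1/(ng_n)$, we have $|\varrho_l-\rho_n|\le CN^{-a/2}$ up to and including the stopping stage. Hence $\|R\|\le B_n:=2/\rho_n\le2N^{a'}$. Before stopping,
$$\|Rx_j\|^2\le B_n\,x_j^\top Rx_j\le CB_n.\tag{12}$$

Deletion replaces $R$ by $R-Re_ie_i^\top R/R_{ii}$. Expanding the change of ridge by the resolvent identity shows that, for $i\notin\{j,k\}$, the increment of $x_j^\top Rx_k$ is
$$-\frac{Z_{ji}Z_{ik}}{R_{ii}}+\frac1n\sum_{l\in U_n}\frac{(Rx_j)_l(Rx_k)_l}{R_{ll}}+O\Big(\frac{B_n}N(|Z_{ji}|+|Z_{ik}|)+\frac{B_n^2}{N^2}\Big).$$
Let $\xi_{jk}$ be the increment of $Z_{jk}$, set to zero if $i\in\{j,k\}$. On averaging over $i$, the first term cancels the sum except for the terms $l\in\{j,k\}$. For $j\ne k$, each of these equals $Z_{jk}/n$. For $j=k\ne0$, the remaining term is $R_{jj}/n$, while the target increases by $g_n/(n-1)$. By (12), the mean error is $O((B_n/N)^{3/2})$. Therefore
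$$|\mathbb E_i\xi_{jk}|\le\frac CN(|Z_{jk}|+N^{-a}),\qquad|\xi_{jk}|\le C|Z_{ji}Z_{ik}|+\frac{CB_n}N.$$

For even $p$ put $\Psi_n=\sum_{j,k\in U_n\cup\{0\}}(Z_{jk}^p+N^{-ap})$. We use Taylor's and Young's inequalities in the forms
$$(Z+\xi)^p\le Z^p+pZ^{p-1}\xi+C_p(Z^{p-2}\xi^2+\xi^p),$$
$$Z_{jk}^{p-2}Z_{ji}^2Z_{ik}^2+Z_{ji}^pZ_{ik}^p\le2Z_{ji}^2(Z_{jk}^p+Z_{ik}^p).$$
By (12), summing $Z_{ji}^2$ over either index, with $i\ne j$, gives at most $CB_n$. Hence, before stopping,
$$\mathbb E_i\Psi_{n-1}\le(1+C_pB_n/N)\Psi_n .$$
Since $\sum_nB_n/N\le C(1+a'\log N)$, the stopped potential has mean at most $C_pN^{2-ap+C_pa'}$. The probability of stopping is thus at most $C_pN^{2-ap/2+C_pa'}$. Choose $p$ large and then $a'$ small.

Finally, replacing all $\varrho_l$ by $\rho_n$ changes $R$ by $O(N^{2a'-a/2})$ in norm. ∎

### C.2 Proof of Lemma 4

On the range of $\Pi$, put $x_i=\Pi e_i$ and $\Gamma_n=N^{-1}I+\sum_{i\in U_n}x_ix_i^\top$. Apply Lemma 3 to $\Sigma=N\Pi$, decreasing $a$ if necessary. Since $\rho_n\le1$, the leverages $\ell_i=x_i^\top\Gamma_n^{-1}x_i$ satisfy
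$$1-\ell_i=\big[(N\Pi_{U_nU_n}+I)^{-1}\big]_{ii}\ge\rho_ng_n-o(1)\ge c_0/2$$
for all $n\ge|U|$ and $i\in U_n$, with overwhelming probability. Stop if this fails.

Deleting $i$ adds $zz^\top$ to $\Gamma_n^{-1}$, where $z=\Gamma_n^{-1}x_i/\sqrt{1-\ell_i}$. The increase of $\operatorname{tr}\Gamma_n^{-p}$ is a sum of at most $2^p$ products $\prod_jz^\top\Gamma_n^{-k_j}z$, with $\sum_j(k_j+1)=p$. The spectral measure of $\Gamma_n^{-1}$ at $\Gamma_n^{-1/2}x_i$ has mass $\ell_i\le1$. Hölder's inequality for this measure bounds each product by $(2/c_0)^px_i^\top\Gamma_n^{-p-1}x_i$.

The mean increase is therefore at most $(C_p/n)\operatorname{tr}\Gamma_n^{-p}$, and the stopped trace has mean at most $C_pN$. Markov's inequality with large $p$ gives $\Gamma_{|U|}\succeq2N^{-\iota}$ with overwhelming probability. We may assume $\iota<1$, so the claim follows. ∎

## Appendix D. Computation of the risks: proof of Theorem 1

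It suffices to obtain estimates uniform in $r>0$. At fixed $N$, both the risks and (2) are continuous as $r\downarrow0$, so the case $r=0$ follows by Fatou's lemma, using $\varepsilon/2$ in place of $\varepsilon$.

Fix $A$ in the event of Lemma 1. The bounded functions $q$, $q^2$ and $f$ have superlevel sets made of at most $\deg P+1$ intervals. Integrating Lemma 1 over the levels extends it to these functions. The Sherman–Morrison formula gives
$$\kappa(\Sigma+\kappa)^{-1}=q(A)-\frac{\mu\,f(A)\bar y\bar y^\top f(A)}{1+\mu\,\bar y^\top s(A)\bar y}.$$
After decreasing $a$, the first two hypotheses of Lemma 2 thus hold with $b=b_1$, for all $P$ and $\kappa$.

Let $a'$ be given by Lemma 3 for $a/2$, $c_0=\varepsilon$ and $D+3$. Put $\omega=N^{-a'/2}$. In this appendix, $\prec$ allows an exceptional probability $O(N^{-D-1})$.

**Derivatives.** We have $\kappa\partial_\kappa\delta=-v$ and $|\kappa\partial_\kappa v|\le v$. In $L^2(\nu)$, $b_k=(1,\mathcal Q^k1)$, where $\mathcal Q=\kappa(P^2+\mu P\otimes P+\kappa)^{-1}$. Hence $\kappa\partial_\kappa b_1=b_1-b_2$ and $|\kappa\partial_\kappa b_2|\le2$.

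Put $L=\alpha-\delta+v$, so that $\varepsilon\le\Delta\le L\le C$. We parametrize by $u=\log\hat\kappa$, for which $du/d\log\kappa=L/(\alpha-\delta)\ge1$. By (1), $\rho=\hat\kappa(\tau-\delta)/(1-\delta)$. Differentiating in $u$ gives
$$\delta'=-\frac{v(\alpha-\delta)}L,\qquad\rho'=\frac{\hat\kappa\Delta}{(1-\delta)^2L},\qquad\Big(\frac{b_1}{\hat\kappa}\Big)'=-\frac{vb_1+(\alpha-\delta)b_2}{\hat\kappa L}.\tag{13}$$
Near $u$, the corresponding second derivatives are $O(1)$, $O(\hat\kappa)$ and $O(1/\hat\kappa)$.

Let $U$ be a uniform set of fixed size between $M$ and $M+\lceil\omega N\rceil$. Put $R(\rho)=(\hat\Sigma_{UU}+\rho)^{-1}$.

**Step 1: $\hat\kappa\|R(\rho)\|\prec1$.** This is clear if $\tau-\delta$ exceeds a small constant depending on $\varepsilon$. Otherwise $\Delta\ge\varepsilon$ forces $v\ge\varepsilon^2/2$ and $\alpha-\tau\ge\varepsilon$. The Gaussian singular value bound then gives $\hat\Sigma_{UU}\succeq c\,\Sigma_{UU}$.

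Let $\Pi=\mathbf 1_I(A)$, where $I=\{P^2<\varepsilon^2\kappa/16\}$. Then $\Sigma\succeq c\kappa(1-\Pi)$. Since
$$\delta+v=\int(2s-s^2)\,d\sigma\le\varepsilon^2/8+1-\sigma(I),$$
we have $\sigma(I)\le1-\tau-\varepsilon^2/4$. Lemma 4, applied to the complement of $U$, gives $\|\Pi_{UU}\|\le1-N^{-\iota}$. Hence $\hat\Sigma_{UU}\succeq c\hat\kappa N^{-\iota}$.

**Step 2: entries.** Mark the values at $u+\omega$ by $\sharp$. By (13), $(\tau-\delta)+|\delta'|\ge\Delta/L\ge c$, so $\tau-\delta^\sharp\ge c\omega$. Apply Lemma 2 at $\kappa^\sharp$, and then Lemma 3 to $\hat\Sigma/\hat\kappa^\sharp$. This controls $R(\tilde\rho)$ for
$$\tilde\rho=\hat\kappa^\sharp\,\frac{|U|/N-\delta^\sharp}{1-\delta^\sharp}\in[\rho,\ \rho+C\omega\hat\kappa].$$
By Step 1, $\hat\kappa\|R(\rho)-R(\tilde\rho)\|\prec\omega$. Consequently
$$T:=\frac{\tau\hat\kappa}{1-\delta}R(\rho)\ \approx_{O_\prec(\omega)}\Big(1,\frac{\tau b_1}{1-\delta}\Big),\qquad\|T\|\prec1,\tag{14}$$
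outside probability $O(N^{-D-3})$.

**Step 3: training risk.** Apply (14) at $u$ and at $u+\sqrt\omega$, and form the difference quotient of $\rho\mapsto\bar y^\top R(\rho)\bar y$. By Step 1 and (13),
$$\|R(\rho)\bar y\|^2=-\frac{(b_1/\hat\kappa)'}{\rho'}+O_\prec\Big(\frac{\sqrt\omega}{\hat\kappa^2}\Big),\qquad\text{so}\qquad\frac{\|Ty\|^2}M=R_*+O_\prec(\sqrt\omega).\tag{15}$$
For $U=V$, the training residual is $\rho R(\rho)y=(1-\delta/\tau)Ty$. This gives $R_{\rm train}$.

**Step 4: test risk.** Let $J$ be a uniform subset of the test nodes, of size at most $\lceil\omega N\rceil$, and take $U=V\cup J$. Block inversion gives
$$T_{JJ}\,(y-h)_J=(Ty)_J.\tag{16}$$
With $|J|=1$, (14) and a union bound show that $(y_j-h_j)^2\prec\omega^2N$ at all test nodes.

Now take $|J|=\lceil\omega N\rceil$. Given $(V,X)$, the set $J$ is uniform among the test nodes. Given $(U,X)$, it is uniform in $U$. Bernstein's inequality for sampling without replacement gives, respectively,
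$$\frac{\|(y-h)_J\|^2}{|J|}=R_{\rm test}+O_\prec\big(\sqrt{\omega R_{\rm test}}+\omega\big),\qquad\frac{\|(Ty)_J\|^2}{|J|}=R_*+O_\prec(\sqrt\omega),$$
where the second estimate uses (14) and (15). By (16), it remains to prove $\|T_{JJ}-I\|\prec\sqrt\omega$.

Condition on $(U,X)$ and let $T^\circ$ be the off-diagonal part of $T$. With overwhelming probability, $J$ can be coupled to lie inside a Bernoulli subset of density $C\omega$. Let $E$ be the coordinate projection onto that subset, and $E'$ an independent copy. For the coordinate projection $E_0$ onto a uniformly random subset, $T^\circ=4\,\mathbb E[E_0T^\circ(I-E_0)]$. By Jensen's inequality, the moments of $\|ET^\circ E\|$ are at most those of $4\|E'T^\circ E\|$.

The matrix Chernoff bound [22] says that a sum of independent positive semidefinite matrices of norm at most $\Lambda$ has norm $O_\prec(\Lambda+\|\text{mean}\|)$. Applying it first to scalars and then to rank-one matrices gives
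$$\max_i\|E'T^\circ e_i\|^2\prec\omega,\qquad\|E'T^\circ E\|^2\prec\omega\|T^\circ\|^2+\max_i\|E'T^\circ e_i\|^2\prec\omega .$$
Hence $R_{\rm test}-R_*\prec\sqrt\omega$. ∎

## Appendix E. The depth threshold

### E.1 Proof of Lemma 5

Consider the binary ensemble at $z=\theta+i/N$. Estimates (5)–(7) hold there with $\Gamma=1$, by the Lipschitz bound in A.4. The law of $H$ is invariant under permutations within the communities and under exchanging the communities. Thus $\bar m=\mathbb EG_{ii}$ does not depend on $i$, and
$$\mathbb E\sum_kG_{kk}(Gy)_k=0,\qquad\mathbb E\,\bar1^\top G\bar y=0.\tag{17}$$

Write $G_{ii}^{-1}=-z-\bar m-\xi-\xi'$, where
$$\xi=\sum_k(h_k^2-\mathbb Eh_k^2)G^{(i)}_{kk}\prec d^{-1/2}.$$
The remainder $\xi'$ consists of $-H_{ii}$, the off-diagonal part of $h^\top G^{(i)}h$, and $\sum_k(\mathbb Eh_k^2)G_{kk}^{(i)}-\bar m$. Each is $O_\prec(N^{-c})$ and has $L^2$ norm $O_\prec(N^{-1/2})$. For the last term, use $\sum_k\mathbb Eh_k^2=1+O(d/N)$ and the martingale argument of (7). With $g=-1/(z+\bar m)=m+o(1)$, it follows that
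$$G_{ii}=g+g^2\xi+g^3\xi^2+o(1/d)\quad\text{in }L^2.\tag{18}$$
We have $\mathbb E\xi=0$, $\mathbb E\xi^2=(m^2+o(1))/d$ and $g-m=mg(\bar m-m)$. Hence
$$\bar m=m+\frac{m^5}{(1-m^2)d}+o(1/d).$$

Put $\zeta=h\cdot G^{(i)}y\prec1$. By (4) and symmetry, $\mathbb E\,\bar y^\top G\bar y=\bar m-y_i\,\mathbb E[G_{ii}\zeta]$. Independence gives $\mathbb E\zeta=0$, $\mathbb E[\xi^2\zeta]\prec d^{-3/2}$ and
$$\mathbb E[\xi\zeta]=\sum_k\mathbb Eh_k^3\;\mathbb E\big[G_{kk}^{(i)}(G^{(i)}y)_k\big],\qquad\mathbb Eh_k^3=\frac1{N\sqrt d}+\frac{\lambda y_iy_k}{Nd}+O\Big(\frac{\sqrt d}{N^2}\Big).$$
Replacing $G^{(i)}$ by $G$ costs $O_\prec(N^{-1/2})$. The first part of $\mathbb Eh_k^3$ then contributes zero by (17). The second contributes $y_i(\lambda m^2+o(1))/d$. Using (18), the concentration in (7) and $\lambda m=-1+o(1)$, we obtain
$$\bar y^\top G\bar y=m+\frac1d\Big(\frac{m^5}{1-m^2}-\lambda m^4+o(1)\Big)=m+\frac{m^3+o(1)}{(1-m^2)d}.$$

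By (7) and (17), the right side of (10) is $O_\prec(N^{-1}+|\theta_N-\theta|^2)$. By Cauchy's estimate, the derivative of $\bar y^\top G\bar y$ between $\theta$ and $\theta_N$ is $m^2/(1-m^2)+o(1)$. Equation (10) now gives $\theta_N-\theta=-(m+o(1))/d$, as claimed.

In the Gaussian ensemble $\xi\prec N^{-1/2}$, and the same argument leaves only errors $O_\prec(N^{-1/2})$. ∎

### E.2 Proof of Theorem 2

The numbers $\kappa,\delta,v,\Delta$ are the same in both ensembles. If $|\lambda|\le1$, so is $\nu$, and (a) follows from Theorem 1.

For (b), recall that $\kappa\asymp1$ and $\Delta\asymp1$. The orthonormal polynomials of $\sigma$ are the Chebyshev polynomials defined by
$$\mathsf U_k(z+1/z)=\frac{z^{k+1}-z^{-k-1}}{z-1/z}.$$
If $k=O(\log d)$ and $x=\theta+O(1/d)$, then $|\mathsf U_k(x)|\asymp|\lambda|^k$.

**Sufficiency.** Suppose that $|\lambda|^{K_N}=o(d)$, and write $P(x)=P(\theta)+(x-\theta)P_1(x)$. Then $\|P_1\|_{L^2(\sigma)}\le C(1+|P(\theta)|)$. Expand $P_1$ in the $\mathsf U_k$ and use Lemma 5. In both ensembles,
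$$|P(\theta_N)-P(\theta)|\le C\,\frac{|\lambda|^{K_N}}d\,(1+|P(\theta)|).$$
So $q$ and $f$ change by $o(1)$ between $\theta$ and $\theta_N$. The two values of $R_*$ therefore agree up to $o(1)$.

**Necessity.** Otherwise, along a subsequence, there is $k\le K_N$ with $|\lambda|^k\asymp d$. Take the normalized filter
$$P(x)=\frac{(x-\theta)\,\mathsf U_{k-1}(x)}{|\theta|+2}.$$
By Lemma 5, $P(\theta_N)\to0$ in the Gaussian ensemble, while $|P(\theta_N)|\asymp1$ in the binary one.

Let $\nu_0$ be the continuous part of $\nu$, and put $p=1-\lambda^{-2}$. The function $P(2\cos\varphi)$ is a fixed function of $\varphi$ times $\sin k\varphi$. Both $f$ and $qf$ are bounded, continuous, odd functions of $P$. Averaging over the fast oscillation shows that $\int f\,d\nu_0$ and $\int qf\,d\nu_0$ tend to zero, uniformly for $\kappa\asymp1$. In the Gaussian ensemble it follows that
$$b_j=\int q^j\,d\nu_0+p+o(1),\qquad j=1,2.$$

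In the binary ensemble, mark values at $\theta_N$ by a star and put $\bar s=\langle s\rangle$. Up to $o(1)$, we may replace $\chi$ by $\mu pf_*/(1+\mu\bar s)$. Then $\chi f_*\ge0$ and $\chi^2\bar s\le p\chi f_*$. Since $f^2\le s$ and $(q_*-\chi f_*)^2\le q_*-2\chi f_*+\chi^2s_*$, we get
$$b_1\le\int q\,d\nu_0+pq_*+o(1),$$
$$b_2\le\int q^2d\nu_0+pq_*-2p\chi f_*+\chi^2\bar s+o(1)\le\int q^2d\nu_0+pq_*+o(1).$$
Both $b_1$ and $b_2$ are thus smaller than their Gaussian values by at least $ps_*-o(1)$, and $s_*\ge c$. By (2) and $\Delta\le\alpha-\delta+v$,
$$R^{\rm g}-R^{\rm b}\ge\tau ps_*-o(1)$$
with probability tending to one. Since $1-\delta/\tau\asymp1$, the training risks also differ by a constant. ∎
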